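\documentclass[runningheads]{llncs}

\usepackage{amssymb, amsmath}
\usepackage{hyperref}

\DeclareMathOperator{\rk}{rank}

\title{Lieberherr--Specker Bounds for Weighted Planar Max SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A CNF formula is $k$-satisfiable if any $k$ of its clauses can be satisfied together. For such formulas with weighted clauses, the fraction of the weight that can always be satisfied is $(\sqrt{5}-1)/2$ when $k = 2$ [Lieberherr and Specker, JACM 1981], and tends to $3/4$ as $k$ grows [Trevisan, SIDMA 2004]. We ask for the value $\rho_k$ of this fraction when the incidence graph is planar.

We show that $\rho_2 = 9/14$, and that $1 - \rho_k$ lies between $\Omega(1/\log k)$ and $O((\log\log k)^2/\log k)$. The lower bound uses weights. The upper bound holds whenever the incidence graph excludes a fixed minor, with no restriction on clause lengths or variable degrees. It also holds for arbitrary constraints of fixed arity over a fixed domain.

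It follows that for fixed $h$ and $q$, a $K_h$-minor-free graph that is $\epsilon$-far from $q$-colourable has a non-$q$-colourable subgraph with $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ edges. This improves a tower-type bound of [Esperet and Norin, 2022]. We also show that $2^{\Omega(1/\epsilon)}$ edges can be necessary, already for $3$-colouring simple planar graphs.
\end{abstract}

\section{Introduction, Motivation and Results}
An assignment for a CNF formula can be measured against the best assignment or against the total number of clauses. Biswas and Raman~\cite{BR} study guarantees of both kinds in sublinear space. One of their algorithms implements the theorem of Lieberherr and Specker~\cite{LS81}: if no two clauses contradict each other, then a $(\sqrt{5}-1)/2$ fraction of all clauses can be satisfied. Another implements the scheme of Khanna and Motwani~\cite{KM}, which comes within a factor $1-\epsilon$ of the optimum on planar formulas. In this paper, we impose both hypotheses at once. If a planar formula has no small contradiction, how much of it can be satisfied?

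Without planarity, forbidding small contradictions never guarantees more than $3/4$ of the clauses. With planarity, the separator theorem suggests cutting the formula into pieces of $k$ clauses and losing an $O(1/\sqrt{k})$ fraction. That argument needs unit weights and bounded degrees, and we show that in general its prediction is far off: the worst-case loss is $(\log k)^{-1+o(1)}$.

\subsubsection*{The Model.}
Clauses carry positive weights, as is usual for this question. The \emph{incidence graph} has one vertex for each variable and each clause, and joins a clause to its variables. A formula is \emph{planar} if this graph is planar, and \emph{$k$-satisfiable} if every set of at most $k$ clauses has a satisfying assignment. Let $\rho_k$ be the largest number such that every weighted, planar, $k$-satisfiable formula has an assignment satisfying at least a $\rho_k$ fraction of its weight.

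\subsubsection*{Related Work.}
For general formulas, the corresponding fraction is $(\sqrt{5}-1)/2$ for $k=2$~\cite{LS81} and $2/3$ for $k=3$~\cite{LS12}. Kr\'al'~\cite{Kra} computed it for $k=4$, and its limit is $3/4$~\cite{HL,Tre}. Variants have been studied for unweighted formulas~\cite{KS} and for other types of constraints~\cite{BoK}. We know of no earlier work on these fractions for planar formulas.

The closest work is in property testing. Esperet and Norin~\cite{EN} showed that a minor-free graph which is $\epsilon$-far from a monotone property has a subgraph of bounded size which violates the property. They delete a small fraction of the edges to reach some treedepth $d$, and for colouring they bound the size of the subgraph by a tower of height $O(d)$. For planar graphs, Dvo\v{r}\'ak and Sereni~\cite{DS} give $d = O(\epsilon^{-3}\log(1/\epsilon))$. With a fixed number of colours, branching along an elimination tree improves the tower to $2^{O(d)}$. The same reasoning shows that $\rho_k \to 1$, with a loss of about $(\log k)^{-1/3}$ for clauses of fixed length. Our proof avoids treedepth and obtains the right exponent for every excluded minor.

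\subsubsection*{Results.}
We determine $\rho_2$ exactly, and $1-\rho_k$ up to a factor $O((\log\log k)^2)$.
\begin{itemize}
\item For $2$-satisfiable formulas (Section~\ref{sec:two}), the planar counterpart of the golden ratio is $\rho_2 = 9/14$.

\item For $k$-satisfiable formulas with $k \geq 4$ (Section~\ref{sec:k}), we prove our main result:
\[
\frac{1}{3\lceil \log_2 (k+1)\rceil + 2} \;\leq\; 1-\rho_k \;\leq\; O\!\left(\frac{(\log\log k)^2}{\log k}\right).
\]
The upper bound holds for any fixed excluded minor. If clause length and treewidth are both bounded, it improves to $O(1/\log k)$, which is tight when both bounds are at least $3$.

\item For colouring with a fixed number of colours and a fixed excluded minor (Section~\ref{sec:col}), every $\epsilon$-far graph has a non-colourable subgraph with $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ edges. For planar $3$-colouring, $2^{\Omega(1/\epsilon)}$ edges can be necessary, so one-sided testers need that many random-neighbour queries.
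\end{itemize}

We do not close the gap of $(\log\log k)^2$. Also, suppose that weights are replaced by repeated clauses and each copy must have its own vertex. Then the value $9/14$ and the upper bound on the loss remain valid, but the formulas in our logarithmic lower bound are no longer planar. We leave the rate for that variant open. The lower bound for colouring uses neither weights nor repeated edges.

\section{Preliminaries}
We write $[n] = \{1,\dotsc,n\}$, and logarithms are to base $2$. For a vertex set $U$, $N(U)$ is the set of vertices outside $U$ with a neighbour in $U$. We assume that no clause mentions a variable twice.

An \emph{instance} over the domain $[q]$ is a finite set of variables together with a finite set of \emph{constraints}. A constraint is an arbitrary condition on the values of some set of variables, and the \emph{arity} of the instance is the largest size of such a set. Incidence graphs and $k$-satisfiability are defined as for formulas. An assignment gives values to all variables, unless we name the set on which it is defined.

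\subsection{Minor-Free Graphs}
The following result extends Baker's layering technique~\cite{Bak} beyond planar graphs.

\begin{proposition}[Demaine et al.~\cite{DHK}]\label{prop:dhk}
For every $h$ there is a constant $c_h$ with the following property. For every integer $p \geq 2$, the edges of any $K_h$-minor-free graph can be partitioned into $p$ classes so that deleting any one class leaves treewidth at most $c_h p$.
\end{proposition}

The only other property of minor-free graphs that we need is a crude count.

\begin{lemma}\label{lem:count}
Let $X$ be a vertex set in a $K_h$-minor-free graph $G$. A family of disjoint connected subgraphs of $G-X$, each with at least $h$ neighbours in $X$, has at most $|X|^h$ members.
\end{lemma}
\begin{proof}
If $h$ members were adjacent to the same $h$ vertices of $X$, then $G$ would have a $K_{h,h}$ minor and hence a $K_h$ minor. So there are at most $(h-1)\binom{|X|}{h} \leq |X|^h$ members. \qed
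\end{proof}

\subsection{Hitting Connected Subgraphs}
The next statement combines two standard facts about tree decompositions.

\begin{proposition}[see~\cite{RS,FLMS}]\label{prop:hit}
Let $H$ be a nonempty graph of treewidth at most $t$, and let $\nu \geq 1$. Let $\mathcal{F}$ be a family of connected subgraphs of $H$ with no $\nu+1$ disjoint members. There is a nonempty set $Y$ of at most $2\nu(t+1)$ vertices which meets every member of $\mathcal{F}$, such that each component of $H-Y$ has at most $2(t+1)$ neighbours in $Y$.
\end{proposition}
\begin{proof}
Root a tree decomposition of width at most $t$ with nonempty bags. The bags meeting a given member of $\mathcal{F}$ form a subtree, and no $\nu+1$ of these subtrees are disjoint. Hence some nonempty set of at most $\nu$ nodes meets them all. Close this set under lowest common ancestors. The closure has at most $2\nu$ nodes, and each component of the rest of the tree is adjacent to at most two of them. Let $Y$ be the union of their bags. \qed
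\end{proof}

\section{Planar $2$-Satisfiable Formulas}\label{sec:two}
The golden ratio comes from setting the variables independently. On a planar formula, we can make adjacent variables negatively correlated by using the Four Colour Theorem~\cite{AH}. (For conditions under which planar formulas are fully satisfiable, see Pilz~\cite{Pil}.)

\begin{theorem}\label{thm:two}
$\rho_2 = 9/14$.
\end{theorem}
\begin{proof}
\textbf{Finding an assignment.} A $2$-satisfiable formula has no empty clause and no two opposite unit clauses. After negating some variables, all unit clauses are positive. Shorten every other clause to two of its literals, and join two variables if they share a shortened clause. The resulting graph is a minor of the incidence graph, so it has a proper $4$-colouring.

With probability $3/7$ choose a uniformly random set of two colours, and otherwise choose a uniformly random set of three. Set a variable to $1$ exactly when its colour is chosen. A unit clause holds with probability $\frac37\cdot\frac12 + \frac47\cdot\frac34 = \frac{9}{14}$. Two variables of different colours take the values $11$, $10$, $01$ and $00$ with probabilities $\frac{5}{14}$, $\frac{4}{14}$, $\frac{4}{14}$ and $\frac{1}{14}$. So every clause holds with probability at least $9/14$.

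\textbf{A tight example.} On four variables, take the clauses $x_i$ with weight $2$ and the six clauses $\neg x_i \vee \neg x_j$ with weight $1$. This formula is planar and $2$-satisfiable, and has weight $14$. An assignment with $j$ true variables satisfies weight $2j + 6 - \binom{j}{2} \leq 9$. \qed
\end{proof}

\section{Planar $k$-Satisfiable Formulas}\label{sec:k}
We first construct formulas on which every assignment loses an $\Omega(1/\log k)$ fraction of the weight, and then show that not much more need ever be lost.

\subsection{Formulas with Loss $\Omega(1/\log k)$}
Let $\ell \geq 1$ and $D \geq 2$, and take the complete $D$-ary tree with leaves at depth $\ell$. The formula $F_{\ell,D}$ has a variable $x_v$ for each node $v$. It says that the root is true, that all leaves are false, and that a true node has at most one false child.

The \emph{root clause} $x_{\mathrm{root}}$ has weight $1$. Each leaf $v$ has a \emph{leaf clause} $\neg x_v$ of weight $D^{-\ell}$. A node $v$ at depth $j < \ell$ with children $u_1,\dotsc,u_D$ has its own variables $y_0,\dotsc,y_D$. For each $i \in [D]$, it has a \emph{cell} of three clauses
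\[
C_i = \neg x_v \vee x_{u_i} \vee y_i, \qquad
C'_i = \neg y_{i-1} \vee y_i, \qquad
C''_i = \neg y_{i-1} \vee x_{u_i},
\]
each of weight $D^{-j-1}$. The cells are the sequential at-most-one encoding~\cite{Sin}, switched on by $x_v$. Giving all levels of a tree equal weight is a device also used in~\cite{DS}.

\begin{lemma}\label{lem:hard}
The formula $F_{\ell,D}$ has total weight $3\ell+2$, and
\begin{enumerate}
\item its incidence graph is planar and has treewidth at most $3$,
\item any set of its clauses with fewer than $2^\ell$ leaf clauses is satisfiable, and
\item every assignment violates clauses of total weight at least $1-\ell/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cells at each depth have total weight $3$, and the leaf clauses have total weight $1$.

\textbf{The incidence graph.} With $x_v$ removed, the cells of $v$ form a chain of $6$-cycles in which consecutive cycles share one vertex. This chain is outerplanar. Restoring $x_v$ therefore gives a planar graph of treewidth at most $3$. These graphs are glued along single vertices in the pattern of the tree, which preserves both properties.

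\textbf{Satisfying few leaf clauses.} Select fewer than $2^\ell$ leaves. Call a node at depth $j$ \emph{light} if its subtree has fewer than $2^{\ell-j}$ selected leaves. The root is light, no selected leaf is light, and a light node has at most one child that is not light. Set $x_v = 1$ exactly when $v$ and all its ancestors are light. If $x_v = 1$ and its child $u_i$ is not light, set the variables $y_i,\dotsc,y_D$ of $v$ to $1$. Set all other $y$-variables to $0$. This satisfies the root clause, all cells and the clauses of the selected leaves.

\textbf{Counting violations.} Fix an assignment and an internal node $v$ with $x_v = 1$. If $u_i$ and $u_{i'}$ are successive false children of $v$, then one of $C_i, C'_{i+1},\dotsc,C'_{i'-1}, C''_{i'}$ is violated. These lists are disjoint for different pairs. So if $v$ has $z$ false children, at least $z-1$ clauses in its cells are violated.

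Let $p_j$ be the fraction of true nodes at depth $j$, and let $e_j$ be the violated weight in the cells of nodes at depth $j$. Summing over the true nodes gives $p_{j+1} \geq p_j - 1/D - e_j$. The total violated weight is thus $(1-p_0) + \sum_{j<\ell} e_j + p_\ell \geq 1 - \ell/D$. \qed
\end{proof}

Taking $\ell = \lceil\log(k+1)\rceil$ and letting $D$ grow gives the following.

\begin{theorem}\label{thm:lower}
For every $k \geq 1$, we have $1-\rho_k \geq 1/(3\lceil\log(k+1)\rceil+2)$. This remains true for weighted planar $3$-CNF formulas whose incidence graphs have treewidth at most $3$.
\end{theorem}

\subsection{Assignments with Loss $O((\log\log k)^2/\log k)$}
Proposition~\ref{prop:dhk} lets us assume that the treewidth is polylogarithmic in $k$. We arrange such an instance along a tree and assign values from the root down. Satisfiability of small sets carries us through about $\log k/\log\log k$ levels, after which we must start afresh.

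The difficulty is that a variable of high degree may be needed for many more levels, so a fresh start must keep its value. We choose the tree so that only a constant number of these old variables matter at any node. They have only constantly many assignments, and a random threshold will separate those that are hard to refute from the rest.

In the next three lemmas, $I$ is an instance over $[q]$ of arity at most $r \geq 1$. Its incidence graph $G$ is $K_h$-minor-free and has treewidth at most $t$. We put
\[
s = 2r(t+1)+h \qquad\text{and}\qquad b = 3s^{h+1}.
\]
The tree is built by iterating a protrusion decomposition~\cite{FLMS,Kim}. It resembles the quasi-tree-partitions of Liu and Wood~\cite{LW}. Those give a constant bound on the number of neighbours that each \emph{vertex} has above its parent bag, whereas we need such a bound for each \emph{subtree}.

\begin{lemma}\label{lem:tree}
There is a rooted tree $T$ and a partition of $V(G)$ into possibly empty sets $Z_\tau$, one for each node $\tau$, with the following properties. Let $V_\tau$ be the union of the sets $Z_\sigma$ over the subtree rooted at $\tau$, let $S_\tau = N(V_\tau)$, and let $X_\tau = Z_\tau \cup S_\tau$. Then for every node $\tau$,
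\begin{enumerate}
\item $S_\tau$ consists of at most $s$ variables, and $|X_\tau| \leq b$,
\item each child $\sigma$ of $\tau$ has $S_\sigma \subseteq X_\tau$ and $|S_\sigma \cap S_\tau| < h$, and
\item at most $b^h$ children $\sigma$ of $\tau$ have $|S_\sigma| \geq h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The root has $Z_\tau = \emptyset$ and one child for each component of $G$. Now suppose that $V_\tau$ has been fixed, that it is connected, and that $S_\tau$ consists of at most $s$ variables.

\textbf{Choosing $Z_\tau$.} Let $\mathcal{F}$ be the family of connected subgraphs of $G[V_\tau]$ with at least $h$ neighbours in $S_\tau$. By Lemma~\ref{lem:count}, Proposition~\ref{prop:hit} applies to $G[V_\tau]$ with $\nu = s^h$. Let $Y$ be the resulting set. Form $Z_\tau$ by adding to $Y$ all variables of $V_\tau$ that occur in a constraint of $Y$. Then $|Z_\tau| \leq 2s^h(t+1)(r+1) \leq 2s^{h+1}$, so $|X_\tau| \leq b$.

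\textbf{Creating the children.} Give $\tau$ one child $\sigma$ for each component of $G[V_\tau \setminus Z_\tau]$, with $V_\sigma$ the vertex set of that component. Then $S_\sigma \subseteq X_\tau$. Every constraint in $X_\tau$ lies in $Y$ and has all its variables in $X_\tau$, so $S_\sigma$ contains only variables.

Let $K$ be the component of $G[V_\tau \setminus Y]$ containing $V_\sigma$. It avoids $Y$, so it is not in $\mathcal{F}$, and hence $|S_\sigma \cap S_\tau| < h$. A variable in $S_\sigma \cap Z_\tau$ is either a neighbour of $K$ in $Y$, or lies in $K$ and occurs in a constraint that is a neighbour of $K$ in $Y$. There are at most $2r(t+1)$ such variables, so $|S_\sigma| \leq s$ and the construction can continue at $\sigma$. It terminates because $Y \neq \emptyset$. Property~3 is Lemma~\ref{lem:count} with $X = X_\tau$. \qed
\end{proof}

We call $\tau$ the \emph{home} of the members of $Z_\tau$. By Property~1, a constraint with home $\tau$ has no variable in $V_\sigma$ for a child $\sigma$, so all its variables lie in $X_\tau$. By Property~2, the members of $S_\tau$ have their homes at proper ancestors of $\tau$.

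For each node $\sigma$, we fix a set $A_\sigma \subseteq S_\sigma$ of at most $a$ variables whose values we try to keep. Unless stated otherwise, $A_\sigma = S_\sigma \cap S_\tau$ for the parent $\tau$ of $\sigma$, and $a = h-1$. At the root, $A_\sigma$ is empty. Put
\[
\Delta = 2(qb)^h \qquad\text{and}\qquad B = \Delta\,(b+q^a).
\]

\begin{definition}[Rank]
Let $\alpha$ be an assignment to some set of variables. Its rank $\rk(\alpha)$ is the largest integer $j \geq 0$ such that every set of at most $B^j$ constraints of $I$ is satisfied by some extension of $\alpha$. The rank is $-1$ if there is no such $j$, and $\infty$ if every $j$ qualifies.
\end{definition}

Restricting an assignment cannot lower its rank. The \emph{block of height $g$ at $\tau$} consists of $\tau$ and its descendants at distance less than $g$. A block may contain arbitrarily many constraints, but satisfying them all costs only $g$ units of rank.

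\begin{lemma}\label{lem:extend}
Let $g \geq 1$ and $\theta \geq 0$ be integers, and let $\alpha$ be an assignment to a subset of $S_\tau$ with $\rk(\alpha) \geq \theta+g$. Then $\alpha$ extends to an assignment $\phi$ such that
\begin{enumerate}
\item $\phi$ satisfies every constraint whose home is in the block of height $g$ at $\tau$, and
\item $\rk(\phi|_{A_\sigma}) \geq \theta$ for every descendant $\sigma$ of $\tau$ at distance exactly $g$.
\end{enumerate}
This holds for any choice of $a$ and of sets $A_\sigma \subseteq S_\sigma$ of size at most $a$.
\end{lemma}
\begin{proof}
Regard each constraint in the first item as a \emph{requirement} located at its home, and each inequality in the second as a requirement located at $\sigma$. A requirement located at a node $\pi$ depends only on variables in $X_\pi$. Suppose the lemma fails, and let $\mathcal{Q}$ be a minimal set of requirements that no extension of $\alpha$ meets. Let $\mathcal{Q}_\sigma$ be the part of $\mathcal{Q}$ located in the subtree of $\sigma$, and call $\sigma$ \emph{used} if $\mathcal{Q}_\sigma \neq \emptyset$.

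\textbf{Few children are used.} Let $\sigma$ be a used proper descendant of $\tau$. The requirements in $\mathcal{Q}_\sigma$ depend only on $V_\sigma \cup S_\sigma$. Neither $\alpha$ nor any other requirement in $\mathcal{Q}$ involves a variable of $V_\sigma$. By minimality, some extension $\psi_\sigma$ of $\alpha$ meets $\mathcal{Q}\setminus\mathcal{Q}_\sigma$.

Suppose that two used siblings $\sigma$ and $\sigma'$ have $S_\sigma = S_{\sigma'}$, and that $\psi_\sigma$ and $\psi_{\sigma'}$ agree on this set. The assignment that equals $\psi_{\sigma'}$ on $V_\sigma$ and $\psi_\sigma$ elsewhere then extends $\alpha$ and meets all of $\mathcal{Q}$, which is impossible. So used siblings have distinct pairs $(S_\sigma, \psi_\sigma|_{S_\sigma})$. At most $b^h q^h$ such pairs have $|S_\sigma| < h$. By Property~3 of Lemma~\ref{lem:tree}, every node therefore has at most $\Delta$ used children.

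\textbf{Refuting $\alpha$.} At most $\Delta^i$ nodes at distance $i$ below $\tau$ are used. Hence $\mathcal{Q}$ contains at most $b\sum_{i<g}\Delta^i \leq b\Delta^g$ constraints and at most $\Delta^g$ inequalities. Consider the inequality at $\sigma$. For each assignment $\beta$ to $A_\sigma$ of rank less than $\theta$, choose at most $B^\theta$ constraints that no extension of $\beta$ satisfies together. This gives at most $q^aB^\theta$ constraints, and any assignment satisfying them meets the inequality.

Replace every inequality in $\mathcal{Q}$ in this way. We obtain at most
\[
b\Delta^g + q^aB^\theta\Delta^g \leq B^{\theta+g}
\]
constraints that no extension of $\alpha$ satisfies together. This contradicts $\rk(\alpha) \geq \theta+g$. \qed
\end{proof}

We now divide $T$ into blocks. Ranking values by the size of their refutations is in the spirit of Trevisan~\cite{Tre}, and random thresholds are familiar from robust algorithms for constraint satisfaction~\cite{BaK}.

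\begin{lemma}\label{lem:round}
Let $R \geq 2$ be a power of two, and suppose that $I$ is $B^R$-satisfiable. There is a random assignment which violates each constraint with probability at most
\[
\frac{(a+1)(1+q^a\log R) + a^2q^a}{R}.
\]
\end{lemma}
\begin{proof}
Fix a linear order $\preceq$ on the variables in which those with shallower homes come first. Choose $\theta$ and $\zeta$ independently and uniformly from $\{0,\dotsc,R-1\}$. Add a path of $\zeta$ nodes with empty sets $Z_\tau$ above the root; this preserves the properties in Lemma~\ref{lem:tree}. Let $d(\tau)$ be the depth of $\tau$ in the extended tree, and let $\lambda(\tau) = \gcd(d(\tau),R)$.

Call a set $A$ of variables \emph{$g$-safe} if no assignment to $A$ has rank in $\{\theta,\dotsc,\theta+g-1\}$. For any fixed $A$ with $|A| \leq a$,
\begin{equation}\label{eq:safe}
\Pr[A \text{ is not $g$-safe}] \leq q^a g/R.
\end{equation}
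The empty assignment has rank at least $R$, so the empty set is always $1$-safe.

\textbf{Constructing the assignment.} Some nodes will be \emph{start nodes}. A start node $\tau$ receives an assignment $\alpha_\tau$ to $A_\tau$ of rank at least $\theta$. The root of the extended tree is a start node and receives the empty assignment.

At a start node $\tau$, let $K_\tau$ be the longest $1$-safe prefix of $A_\tau$ under $\preceq$. If $K_\tau = A_\tau$, let $g$ be the largest power of two such that $g \leq \lambda(\tau)$ and $A_\tau$ is $g$-safe. Otherwise let $g = 1$. In both cases $K_\tau$ is $g$-safe. The restriction of $\alpha_\tau$ to $K_\tau$ has rank at least $\theta$, and therefore at least $\theta+g$.

Apply Lemma~\ref{lem:extend} to this restriction to obtain $\phi$, and put $\phi_\sigma = \phi$ for every $\sigma$ in the block of height $g$ at $\tau$. Each descendant $\sigma$ at distance exactly $g$ becomes a start node and receives $\phi|_{A_\sigma}$. Continuing in this way defines $\phi_\sigma$ for all nodes, and $\phi_\sigma$ satisfies the constraints with home $\sigma$. The final assignment $\psi$ gives a variable $x$ with home $\tau$ the value $\phi_\tau(x)$.

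\textbf{Start nodes are rare.} Fix a node $\sigma$ of the original tree, and condition on a value of $\zeta$ for which $\lambda = \lambda(\sigma) < R$. Then $d(\sigma)$ is an odd multiple of $\lambda$. So $\sigma$ has an ancestor $\pi$ at distance $\lambda$, and $2\lambda$ divides $\lambda(\pi)$.

Suppose that $\sigma$ is a start node. Let the block containing $\pi$ have start node $\tau$ and height $g$. Then $g$ divides $d(\tau)$, and since $\sigma$ lies outside this block,
\[
d(\tau) \leq d(\pi) < d(\tau)+g \leq d(\pi)+\lambda.
\]
If $g \geq 2\lambda$, then $d(\pi)$ and $d(\tau)+g$ are distinct multiples of $2\lambda$ that differ by at most $\lambda$, which is impossible. So $g \leq \lambda$. Now $g$ divides $d(\pi)$, which forces $\tau = \pi$. By the choice of $g$, the set $A_\pi$ is not $2\lambda$-safe. Since $\pi$ is determined by $\zeta$, this has conditional probability at most $2\lambda q^a/R$ by~\eqref{eq:safe}.

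Each of the $\log R$ powers of two $\lambda < R$ equals $\lambda(\sigma)$ with probability $1/(2\lambda)$, and $\lambda(\sigma) = R$ with probability $1/R$. Hence
\begin{equation}\label{eq:start}
\Pr[\sigma \text{ is a start node}] \leq (1+q^a\log R)/R.
\end{equation}

\textbf{Old values are rarely changed.} Let $x \in S_\sigma$, and let $\tau_0,\tau_1,\dotsc,\tau_j = \sigma$ be the path from the home of $x$ to $\sigma$. For $i \in [j]$, put
\[
P_i = \{y \in S_{\tau_i} \mid y \preceq x\}.
\]
For $1 \leq i < j$ we have $S_{\tau_{i+1}} \subseteq Z_{\tau_i} \cup S_{\tau_i}$, and every variable of $Z_{\tau_i}$ comes after $x$. Thus $P_1 \supseteq P_2 \supseteq \dotsb \supseteq P_j \ni x$, and for $i \geq 2$ the set $P_i$ is the prefix of $A_{\tau_i}$ ending at $x$. However long the path is, there are therefore at most $a$ distinct sets among $P_2,\dotsc,P_j$. They do not depend on $\theta$ or $\zeta$.

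If $\psi(x) \neq \phi_\sigma(x)$, then $\phi_{\tau_i}(x) \neq \phi_{\tau_{i-1}}(x)$ for some $i$. For this $i$, the node $\tau_i$ is a start node and $x \notin K_{\tau_i}$. So either $\tau_1$ is a start node, or one of $P_2,\dotsc,P_j$ is not $1$-safe.

\textbf{Adding up.} A constraint with home $\sigma$ is violated only if $\psi(x) \neq \phi_\sigma(x)$ for some $x \in S_\sigma$. Every $x \in S_\sigma \setminus A_\sigma$ has $j = 1$, so all these variables are covered by the single event that $\sigma$ is a start node. Each of the at most $a$ variables in $A_\sigma$ contributes one event bounded by~\eqref{eq:start}, and at most $a$ events bounded by~\eqref{eq:safe} with $g = 1$. The union bound finishes the proof. \qed
\end{proof}

It remains to reduce the treewidth and to deal with long clauses.

\begin{theorem}\label{thm:upper}
Fix $h$ and $q$, and let $k \geq 4$. Every $k$-satisfiable instance over $[q]$ with a $K_h$-minor-free incidence graph has a random assignment which violates each constraint with probability
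\begin{enumerate}
\item $O(\log(r\log k)\cdot\log\log k/\log k)$, if the arity is at most $r$,
\item $O((\log\log k)^2/\log k)$, if it is a CNF formula with clauses of any length, and
\item $O(1/\log k)$, if the arity and the treewidth of the incidence graph are bounded by constants.
\end{enumerate}
In particular, $1-\rho_k = O((\log\log k)^2/\log k)$.
\end{theorem}
\begin{proof}
\textbf{Arity at most $r$.} Apply Proposition~\ref{prop:dhk} with $p = r\lceil\log k\rceil$. Pick a class uniformly at random, and discard every constraint incident with one of its edges. A constraint is discarded with probability at most $1/\log k$. The remaining instance is $k$-satisfiable and has treewidth at most $t = \lceil c_hp\rceil$, so $\log B = O(\log(r\log k))$.

If $k < B^2$, the claimed bound is trivial. Otherwise, let $R$ be the largest power of two with $B^R \leq k$. Then $R \geq 2$ and $\log k/(2\log B) \leq R \leq \log k$, and Lemma~\ref{lem:round} gives the claim.

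\textbf{Clauses of any length.} Apply the first part to the clauses of length at most $r = \lceil\log^2 k\rceil$, and give any remaining variables arbitrary values. Then flip each variable independently with probability $\delta = 1/\log k \leq 1/2$. A satisfied clause becomes violated with probability at most $\delta$. A clause with more than $r$ literals ends up violated with probability at most $(1-\delta)^r \leq 1/k$, whatever the values were before the flips.

\textbf{Bounded arity and treewidth.} Here $s$ is a constant. Take $A_\sigma = S_\sigma$ and $a = s$, so that $B$ is a constant too, and choose $R = \Theta(\log k)$ as above. Run the construction of Lemma~\ref{lem:round} with $g = 1$ at every node. For $x \in S_\sigma$, each of the sets $P_1 \supseteq \dotsb \supseteq P_j$ is now the prefix of $A_{\tau_i}$ ending at $x$. So $\psi(x) = \phi_\sigma(x)$ unless one of at most $s$ fixed sets is not $1$-safe. By~\eqref{eq:safe}, each constraint is violated with probability at most $s^2q^s/R$.

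Planar graphs are $K_5$-minor-free, so the bound on $\rho_k$ follows from the second part by linearity of expectation. \qed
\end{proof}

\section{Colouring Minor-Free Graphs}\label{sec:col}
A graph with $m \geq 1$ edges is \emph{$\epsilon$-far from $q$-colourable} if every map from its vertices to $[q]$ leaves at least $\epsilon m$ edges monochromatic. For planar graphs of bounded degree, the separator theorem~\cite{LT} then yields a non-$q$-colourable subgraph of size $O(1/\epsilon^2)$. We show that without the degree bound, the right size is exponential. To turn formulas into graphs, we use the following result.

\begin{proposition}[DeVos and Seymour~\cite{DeS}]\label{prop:gadget}
Let $X$ be a finite set of points on the boundary of a disc, and let $\mathcal{C}$ be a set of maps $X \to [3]$ that is closed under permuting the colours. There is a graph drawn in the disc without crossings, with $X$ among its vertices, such that a map $X \to [3]$ extends to a proper $3$-colouring exactly when it lies in $\mathcal{C}$.
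\end{proposition}

\begin{theorem}\label{thm:col}
The following statements hold.
\begin{enumerate}
\item Fix $h$ and $q$. For $0 < \epsilon \leq 1/2$, every $K_h$-minor-free graph that is $\epsilon$-far from $q$-colourable has a non-$q$-colourable subgraph with $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ edges.
\item There is a constant $c > 0$ such that for $0 < \epsilon \leq c$, there are arbitrarily large simple planar graphs that are $\epsilon$-far from $3$-colourable, in which every subgraph with fewer than $2^{\lfloor c/\epsilon\rfloor}$ edges is $3$-colourable.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{The upper bound.} We may assume $h \geq 4$. View each edge as a constraint of arity $2$. The incidence graph is a subdivision of the given graph, so it is $K_h$-minor-free. Choose $\log k = \lceil C\epsilon^{-1}\log^2(1/\epsilon)\rceil$, with the constant $C$ large enough that the first bound in Theorem~\ref{thm:upper} is below $\epsilon$. Then the instance cannot be $k$-satisfiable.

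\textbf{Encoding $F_{\ell,D}$.} Let $D \geq 2\ell$. Create two vertices $v^+$ and $v^-$ for each node $v$ of the tree, and one vertex for each $y$-variable. A map from these vertices to $[3]$ determines a truth assignment: $x_v = 1$ when $v^+$ and $v^-$ have different colours, and a variable $y_i$ of $v$ is $1$ when it has the colour of $v^-$. Every truth assignment arises in this way, and permuting the colours does not change it.

Represent the root clause by an edge between the two vertices of the root. Represent the clause of a leaf $v$ by a \emph{diamond} with ends $v^+$ and $v^-$. This is $K_4$ minus the edge between the ends, and it forces them to have equal colours. Represent the $i$-th cell of $v$ by a copy of one fixed graph from Proposition~\ref{prop:gadget}, with boundary vertices
\[
v^+,\ y_{i-1},\ v^-,\ y_i,\ u_i^+,\ u_i^-
\]
in this cyclic order. Its extendable boundary colourings are those that satisfy the three clauses of the cell.

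By induction, the part of this graph belonging to the subtree of $v$ can be drawn in a disc with $v^+$ and $v^-$ on the boundary. Indeed, draw $D+1$ internally disjoint curves from $v^+$ to $v^-$, passing through $y_0,\dotsc,y_D$ respectively, and put the $i$-th cell between the curves through $y_{i-1}$ and $y_i$. Since $u_i^+$ and $u_i^-$ are consecutive on the boundary of the cell, the disc for $u_i$ fits beside them in the same region. The root edge is drawn outside the outermost disc.

\textbf{Removing the weights.} Let $ww'$ be an edge in a gadget that represents clauses of weight $\omega$. Replace it by $\omega D^\ell$ parallel \emph{links}, where a link is a diamond from $w$ to a new vertex, followed by an edge to $w'$. Colours on $w$ and $w'$ extend properly to a link exactly when they differ. The resulting graph $H$ is simple and planar, and has at most $c_0\ell D^\ell$ edges for an absolute constant $c_0$.

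\textbf{Properties of $H$.} Take any map from the vertices of $H$ to $[3]$. By Lemma~\ref{lem:hard}, its truth assignment violates clauses of total weight at least $1/2$. If a clause of weight $\omega$ is violated, some edge $ww'$ of its gadget has equally coloured ends, so each of its $\omega D^\ell$ links has a monochromatic edge. A gadget represents at most three clauses. Hence at least $D^\ell/6$ edges are monochromatic, and $H$ is $(c/\ell)$-far from $3$-colourable for $c = 1/(6c_0)$.

A subgraph of $H$ with fewer than $2^\ell$ edges uses edges from fewer than $2^\ell$ leaf gadgets. By Lemma~\ref{lem:hard}, some assignment satisfies their clauses, the root clause and all cells. A colouring that encodes this assignment extends properly to all the corresponding gadgets and links, so the subgraph is $3$-colourable. Now take $\ell = \lfloor c/\epsilon\rfloor$ and any $D \geq 2\ell$. \qed
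\end{proof}

Esperet and Norin~\cite{EN} showed that $3$-colourability of planar graphs can be tested with one-sided error, using a number of queries that depends only on $\epsilon$. In their model, a query returns a uniformly random neighbour of a given vertex. The dependence on $\epsilon$ must be at least exponential.

\begin{corollary}
A one-sided tester for $3$-colourability of planar graphs that uses only random-neighbour queries needs $2^{\Omega(1/\epsilon)}$ of them.
\end{corollary}
\begin{proof}
Consider a run with fewer than $2^{\lfloor c/\epsilon\rfloor}$ queries on a graph $H$ from Theorem~\ref{thm:col}. The edges revealed form a planar $3$-colourable graph on the vertex set of $H$. The same run has positive probability on that graph, so it must accept. \qed
\end{proof}

\end{document}
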